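# A Sharp Threshold for Noise Adaptivity in Stochastic Hierarchical Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax and bilevel problems are solved from two noisy streams of derivatives, one for each level. Gong, Hao and Liu gave algorithms that adapt to an unknown noise level when the noise is bounded from below, and left the removal of that assumption open. We determine how much of it adaptivity requires. We allow the two noise levels to change arbitrarily between rounds, with $k$ samples per round. For every pair of noise sequences, we identify the optimal rate of an algorithm that is told the levels. This rate is governed by the inverse variances and by how the quiet rounds of the two levels interleave. We then measure the noise lower bound by a small-ball exponent $\beta$. Our main result is that the optimal rate is attainable up to logarithms, without knowing the levels, **if and only if $(k-1)\beta\ge4$**. The algorithm that attains it needs no problem constants. Under bounded variance alone, the same algorithm has rate $\widetilde O(1/\sqrt T+\sqrt{\bar\sigma}/T^{1/4})$ with high probability, which settles the original question.

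## 1 Introduction

In hierarchical optimization, the objective depends on the solution of a second optimization problem. We study the two standard cases. One is the nonconvex-strongly-concave minimax problem
$$\min_x\ \Phi(x):=\max_y f(x,y).\tag{1}$$
The other is the nonconvex-strongly-convex bilevel problem
$$\min_x\ \Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_y g(x,y).\tag{2}$$
Only noisy derivatives are available, and the goal is a point where $\|\nabla\Phi\|$ is small.

Gong, Hao and Liu [9] obtain the rate $\widetilde O(1/\sqrt T+\sqrt{\bar\sigma}/T^{1/4})$ for both problems without knowing the noise bound $\bar\sigma$. Their work has two unusual ingredients. Each iteration draws a second sample at the same point, and the upper-level noise norm must lie in an interval $[\underline\sigma,\bar\sigma]$. Their bounds grow polynomially with $\bar\sigma/\underline\sigma$, and they name the removal of the lower bound as an open problem.

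Their measurements suggest a larger problem. Along one training run they observe noise norms from $0.21$ to $210.71$. When the noise varies this much, a rate that depends on its maximum, or on its mean square, wastes the accurate rounds. An algorithm that knew the noise levels would weight each round by its inverse variance. This leads to the following question.

**When can an algorithm that does not know the noise levels match one that is told the noise level of every round, at both levels of the hierarchy?**

A fixed number of samples cannot reliably reveal the variance of a round, so some very noisy rounds will look quiet. We show that both ingredients of [9] are needed to overcome this, and we find the exact trade-off between them. Our contributions are as follows.

- **The optimal rate for every pair of noise sequences.** We define an explicit quantity $\epsilon_T^*$ and prove that it is the minimax rate for (1) and (2) when the levels are known (Theorem 4.2).
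- **A sharp threshold.** Suppose each round supplies $k$ samples and the noise has small-ball exponent $\beta$. If $(k-1)\beta\ge4$, our algorithm Ada-Strata attains $\widetilde O(\epsilon_T^*)$ (Theorem 4.1(a)). If $(k-1)\beta<4$, every algorithm has error $\Omega(T^{-1/4})$ on some instance where $\epsilon_T^*$ is polynomially smaller (Theorem 4.3).
- **Removal of the noise bounds.** Under bounded variance alone, Ada-Strata attains the rate of [9] with high probability (Theorem 4.1(b)). Its only input is the confidence level.

## 2 Related Work

**Minimax and Bilevel Optimization.** Basic rates for (1) and (2) appear in [15] and [8]. Recent work gives sharp complexities for minimax problems [22, 26] and first-order bilevel problems [10, 17], under a fixed variance bound. Adaptive methods include [14, 24] for (1), [23] for deterministic (2), and [9] for both. We take the use of two step-size exponents from TiAda [14], and the auxiliary variable for the hypergradient from SOBA [7].

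**Adaptive Gradient Algorithms.** AdaGrad-Norm [21, 2] and adaptive normalized momentum [6] set their parameters from a sum of squares, which is dominated by the noisiest rounds. Khaled and Jin [13] use a signal-to-noise condition to make tuning-free convex optimization possible. The closest work on changing noise is by Zhang et al. [25]. For single-level problems they match an idealized step-size rule when the noise sequence has bounded total variation and a limited range. They ask whether some threshold obstructs adaptivity in general, and what happens when the noise depends on the iterate. Our upper bound restricts neither the variation nor the range, and it allows such dependence.

**Heteroscedastic Estimation.** Estimating a common mean under many unknown variances goes back to Neyman and Scott [16]. Recent results [4, 5, 11] treat Gaussian observations. For spherical Gaussians in dimension at least two, one observation per variance nearly suffices [5]. We assume neither a parametric form nor symmetry, and the answer changes. Choosing weights from a pilot sample is a classical idea [19], related to optimal instruments [3].

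**Lower Bounds.** The standard $T^{-1/4}$ lower bound is from [1]. Our hard function is the hidden-direction chain of Peng, Tang and Jia [18], with a Lipschitz regularizer. Cutting time greedily into informative intervals also appears in Tyurin's bounds for varying computation speeds [20]. We add the assignment of links to levels and the noise laws that establish the threshold.

## 3 Preliminaries

**Notations.** Norms are Euclidean or operator norms, $B(c,r)$ is a closed ball, and $\operatorname{clip}(u)=u/\max\{1,\|u\|\}$. We write $[T]=\{1,\dots,T\}$, assume $T\ge2$, and set $0\cdot\infty=0$.

**Settings.** In both problems $y^*(x)$ denotes the lower-level solution. Algorithms start at the origin, and $\Phi(0)-\inf\Phi+\|y^*(0)\|^2\le\Delta$.

### 3.1 Assumptions on the Objectives

**Assumption 3.1 (minimax).** The function $f$ is $L$-smooth, and $\mu$-strongly concave in $y$.

**Assumption 3.2 (bilevel).** The functions $f$ and $g$ are $L$-smooth and $\|\nabla_yf\|\le L$. The function $g$ is $C^2$ and $\mu$-strongly convex in $y$. The blocks $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$ are $L$-Lipschitz.

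One of these holds throughout. We treat both problems through a variable $z=(x,w)$ and a field $\theta=(\theta_x,\theta_w)$.

- For (1), let $w=y$, $\theta_x=\nabla_xf$ and $\theta_w=-\nabla_yf$. Set $v\equiv0$ and $w^*=y^*$.
- For (2), let $w=(y,v)$ and
$$\theta_x=\nabla_xf-\nabla^2_{xy}g\,v,\qquad \theta_w=(\nabla_yg,\ \nabla^2_{yy}g\,v-\nabla_yf).$$
Set $w^*=(y^*,v^*)$, where $v^*(x)=[\nabla^2_{yy}g]^{-1}\nabla_yf$ at $(x,y^*(x))$.

### 3.2 Assumptions on the Noise

**Assumption 3.3 (oracle).** In round $t$ the algorithm queries a point $z_t$. For each level $b\in\{x,w\}$, the environment chooses a number $\sigma_{b,t}\ge0$ and a mean-zero law $\mathcal P_{b,t}$ with second moment at most $\sigma_{b,t}^2$. These choices may depend on $z_t$ and the past. The algorithm receives
$$g^{(i)}_{b,t}=\theta_b(z_t)+\xi^{(i)}_{b,t},\qquad i=1,\dots,k.$$
For each $b$, the noises $\xi^{(i)}_{b,t}$ are conditionally i.i.d. with law $\mathcal P_{b,t}$. The two levels may be dependent.

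**Definition 3.4 (small-ball condition).** Let $\beta\in[0,\infty]$ and $\kappa\ge1$. The oracle satisfies $\mathrm{SB}(\beta,\kappa)$ if, whenever $\sigma=\sigma_{b,t}>0$,
$$\mathcal P_{b,t}(B(c,r))\le(\kappa r/\sigma)^\beta\qquad\text{for all }\|c\|\le\sigma/\kappa\text{ and }0<r<\sigma/\kappa.$$

**Remark:** The condition is empty for $\beta=0$ and strengthens as $\beta$ grows. For $\beta=\infty$ it says that $\|\xi\|\ge2\sigma/\kappa$ almost surely. This is the lower bound of [9], imposed separately in each round. Gaussian noise $N(0,\sigma^2I_d/d)$ satisfies $\mathrm{SB}(d,\sqrt e)$. Heavy tails and asymmetry are allowed.

**Definition 3.5 (benchmark rate).** Let $\iota_\epsilon(\sigma)=\min\{1,\epsilon^2/\sigma^2\}$, with $\iota_\epsilon(0)=1$. Let $\mathcal N(\epsilon)$ be the largest number of disjoint intervals $I\subseteq[T]$ such that
$$\sum_{t\in I}\iota_\epsilon(\sigma_{x,t})\ge1\quad\text{and}\quad\sum_{t\in I}\iota_\epsilon(\sigma_{w,t})\ge1.$$
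Define
$$\epsilon_T^*=\min\big\{1,\ \inf\{\epsilon>0:\mathcal N(\epsilon)\ge\epsilon^{-2}\}\big\}.$$

**Remark:** Each such interval holds enough information to estimate both fields to accuracy $\epsilon$. Always $\epsilon^*_T\ge T^{-1/2}$. If both noise levels are at most $\sigma$ in some $m$ rounds, then $\mathcal N(\epsilon)\ge\lfloor m/(1+\sigma^2/\epsilon^2)\rfloor$. Hence
$$\epsilon_T^*\le2\big(m^{-1/2}+\sqrt\sigma\,m^{-1/4}\big),\tag{3}$$
however noisy the other rounds are.

The order of the rounds also matters. If $(\sigma_{x,t},\sigma_{w,t})$ alternates between $(0,1)$ and $(1,0)$, then $\epsilon_T^*\asymp T^{-1/2}$. If the same rounds are sorted into two halves, then $\epsilon^*_T\asymp T^{-1/4}$.

## 4 Algorithm and Main Results

### 4.1 Main Challenges and Algorithm Design

**Main Challenges.** Weighting a sample by its own size introduces bias when the noise is asymmetric. Weighting it by the other $k-1$ samples avoids this bias, but they can be misleading. A round of noise $\sigma$ may pass for a round of noise $r\ll\sigma$ with probability about $(r/\sigma)^{(k-1)\beta}$, and it then adds variance $\sigma^2$. Relative to rounds of noise $r$, its ideal weight is $r^2/\sigma^2$, which would add variance $r^4/\sigma^2$. Comparing the two contributions gives the condition $(k-1)\beta\ge4$.

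**Algorithm Design.** Each level keeps a momentum estimate of its field. The first $k-1$ samples place the round in a dyadic stratum. Each stratum has its own weight, which decreases with the squared updates it has caused. The last sample makes a clipped update around the current estimate, as in centered clipping [12]. The iterate moves once both levels have collected a unit of weight. A scale $M$ compensates for the growth of the Hessian noise with $\|v\|$.

**Algorithm 1 (Ada-Strata).** The input is $\delta\in(0,1/10)$. Set $\ell=\log(1/\delta)$, $z=0$ and $M=S=1$. For each level $b$, set $m_b=0$, $s_b=0$, and $a_b(r)=\min\{1,r^{-2}\}$ for $r\in2^{\mathbb Z}$. In round $t=1,2,\dots$, query $z$ and do the following.

1. For each level $b$ with $s_b<1$, which we call *active*:
   - Put $u^{(i)}=g^{(i)}_{b,t}/M-m_b$ for $i\le k$.
   - Let $r$ be the smallest element of $2^{\mathbb Z}$ that is at least $\max\{1/t,\|u^{(1)}\|,\dots,\|u^{(k-1)}\|\}$.
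   - Put $\alpha=a_b(r)\,\mathbf 1\{a_b(r)\ge t^{-2}\}$ and $U=\operatorname{clip}(\alpha u^{(k)})$.
   - Update $m_b\leftarrow m_b+U$, $\ s_b\leftarrow s_b+\alpha$, and $a_b(r)\leftarrow a_b(r)e^{-\|U\|^2/\ell}$.
2. If $s_x\ge1$ and $s_w\ge1$, make a *move*:
   - Update $S\leftarrow S+\|m_x\|^2+\|m_w\|^2$.
   - Update $x\leftarrow x-S^{-3/4}m_x$ and $w\leftarrow w-S^{-1/2}m_w$.
   - Put $M'=\max\{M,1+\|v\|\}$ and multiply $m_x$ and $m_w$ by $M/M'$.
   - Set $M\leftarrow M'$ and $s_x=s_w=0$.

Only $O(\log t)$ entries of each table $a_b$ have changed by round $t$.

### 4.2 Adaptive Convergence Rates

Let $N$ be the number of moves in the first $T$ rounds, and let $z^1=0,z^2,\dots,z^{N+1}$ be the successive points. Define
$$\mathrm{Err}_T=\Big(\frac1{N+1}\sum_{n=1}^{N+1}\|\nabla\Phi(x^n)\|^2\Big)^{1/2}.$$
This is the root-mean-square gradient norm of a uniformly chosen visited point.

**Theorem 4.1.** *Under Assumption 3.3, each of the following holds with probability at least $1-10\delta$.*

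*(a) If the oracle satisfies $\mathrm{SB}(\beta,\kappa)$ with $(k-1)\beta\ge4$, then*
$$\mathrm{Err}_T\le\widetilde O(\epsilon_T^*),$$
*where $\epsilon_T^*$ is computed from the realized noise levels.*

*(b) Let $k\ge1$ and $\varsigma_t=\max_b\sigma_{b,t}/(1+\|v_t\|)$. If $\varsigma_t\le\bar\sigma$ for all $t$, then, with no small-ball condition,*
$$\mathrm{Err}_T\le\widetilde O\bigg(\frac{1+\big(\sum_{t\le T}\varsigma_t^2\big)^{1/4}}{\sqrt T}\bigg)\le\widetilde O\Big(\frac1{\sqrt T}+\frac{\sqrt{\bar\sigma}}{T^{1/4}}\Big).$$

*Here $\widetilde O$ hides a polynomial of universal degree in $L,1/\mu,\Delta,k,\log(T/\delta)$, and in $\kappa$ for (a) or $\bar\sigma$ for (b). It does not depend on the dimensions.*

**Remark:** The hidden factor in (a) does not depend on the noise levels. Part (b) covers both settings of [9]. In their notation, one takes $\bar\sigma=\max\{\bar\sigma_x,\sigma_y\}$ for minimax problems and $\bar\sigma=\sigma_f+\sigma_{g,1}+\sigma_{g,2}$ for bilevel problems. It removes both of their almost-sure noise bounds. It also removes the need to know $\mu$, $L$ and $T$ in the bilevel case.

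### 4.3 Optimality and the Threshold

The lower bounds below apply to all randomized algorithms that output a point $\hat x$ after $T$ rounds. They hold for each of (1) and (2), with universal values of $L,\mu,\Delta$ and in a dimension that grows with $T$.

**Theorem 4.2 (known levels).** *Fix any $k\ge1$ and any deterministic sequences $(\sigma_{x,t})$ and $(\sigma_{w,t})$.*

*(a) Some algorithm that knows the sequences achieves $\|\nabla\Phi(\hat x)\|\le C\epsilon_T^*$ with probability at least $3/4$ under Assumption 3.3. The constant $C$ depends only on $L,\mu,\Delta$.*

*(b) For every algorithm, even one that knows the sequences, there is an instance on which $\|\nabla\Phi(\hat x)\|\ge c\,\epsilon_T^*/\sqrt k$ with probability at least $7/8$. The constant $c>0$ is universal, and the noise satisfies $\sigma_{b,t}/2\le\|\xi^{(i)}_{b,t}\|\le\sigma_{b,t}$.*

**Theorem 4.3 (below the threshold).** *Let $(k-1)\beta<4$. There are $\kappa,c,\eta,T_0>0$, depending only on $k$ and $\beta$, such that the following holds for $T\ge T_0$. For every algorithm that is not told the noise levels, there is an instance satisfying $\mathrm{SB}(\beta,\kappa)$ on which*
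$$\epsilon_T^*\le T^{-1/4-\eta},\qquad\text{yet}\qquad \Pr\big(\|\nabla\Phi(\hat x)\|\ge cT^{-1/4}\big)\ge3/4.$$
*Its noise levels are deterministic, and its noise is bounded almost surely by a universal constant.*

**Remark:** The rate in Theorem 4.1(a) is therefore optimal up to logarithms for every pair of sequences, and its condition on $(k,\beta)$ cannot be weakened. One sample per round never suffices, even under the two-sided noise bound. No fixed number of samples suffices without a small-ball condition. On the instances of Theorem 4.3, Ada-Strata matches the lower bound up to logarithms by Theorem 4.1(b).

| Result | Noise assumption | Rate |
|---|---|---|
| Gong, Hao and Liu [9] | Uniform almost-sure bounds, two-sided at the upper level | $\widetilde O(T^{-1/2}+\sqrt{\bar\sigma}\,T^{-1/4})$ |
| Theorem 4.1(b) | Bounded variance | $\widetilde O(T^{-1/2}+\sqrt{\bar\sigma}\,T^{-1/4})$ |
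| Theorems 4.1(a), 4.2 | Arbitrary levels, $(k-1)\beta\ge4$ | $\widetilde\Theta(\epsilon_T^*)$ |
| Theorem 4.3 | Arbitrary levels, $(k-1)\beta<4$ | $\Omega(T^{\eta}\epsilon_T^*)$ on some instance |

## 5 Theoretical Analysis

The analysis separates the hierarchy from the noise. We first show that the moves tolerate any square-summable errors. We then show that the momentum estimates have such errors and that moves occur often enough. The lemmas are proved in Appendix B.

### 5.1 The Moves

In this section and in Appendices A and B, $C$ denotes constants bounded by a polynomial in $L,1/\mu,\Delta$.

**Lemma 5.1.** *Let $m^1,\dots,m^N$ be arbitrary vectors and $S_n=1+\sum_{j\le n}\|m^j\|^2$. Starting from $z^1=0$, let*
$$x^{n+1}=x^n-S_n^{-3/4}m_x^n,\qquad w^{n+1}=w^n-S_n^{-1/2}m^n_w.$$
*Put $M_n=\max_{j\le n}(1+\|v^j\|)$, $e^n=m^n-\theta(z^n)/M_n$ and $E=\sum_{n\le N}\|e^n\|^2$. Then*
$$\sum_{n=1}^{N+1}\|\nabla\Phi(x^n)\|^2\le C(1+E)^{12}.$$

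### 5.2 Stratified Momentum

Fix a level $b$, and let $A\subseteq[T]$ be the set of rounds in which it is active. With $M$ and $m_b$ taken at the start of round $t$, write
$$\sigma_t=\sigma_{b,t}/M,\qquad e_t=m_b-\theta_b(z_t)/M.$$
Let $r_t$ be the stratum of round $t$, and let $\bar\alpha_t=a_b(r_t)$ be its weight before the update. Cases (a) and (b) refer to Theorem 4.1.

**Lemma 5.2 (tracking).** *There is a deterministic $\mathcal E=\widetilde O(1)$, with $\mathcal E\ge1$, such that with probability at least $1-2\delta$,*
$$\max_{t\le T}\|e_t\|^2+\sum_{t\in A}\bar\alpha_t\|e_t\|^2+\sum_{n\le N}\|e_b^n\|^2\le\mathcal E.$$

The next lemma is where the exponent $4$ enters. Let $\varphi_r(\sigma)=\min\{\sigma^2,r^4/\sigma^2\}$ in case (a) and $\varphi_r(\sigma)=\sigma^2$ in case (b). Put
$$V_t(r)=\sum_{j\in A,\,j\le t}\varphi_r(\sigma_j).$$

**Lemma 5.3 (weights).** *There is a deterministic $\Pi=\widetilde O(1)$, with $\Pi\ge1$, such that outside a further event of probability $2\delta$,*
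$$1/\bar\alpha_t\le\Pi\big(1+r_t^2+\sqrt{V_t(r_t)}\big)\qquad\text{for all }t\in A.$$

**Lemma 5.4 (number of moves).** *Suppose the conclusions of Lemmas 5.2 and 5.3 hold for both levels. Outside a further event of probability $2\delta$,*
$$\frac1{N+1}\le\begin{cases}\widetilde O\big((\epsilon_T^*)^2\big)&\text{in case (a)},\\[2pt] \widetilde O\big((1+(\sum_t\varsigma_t^2)^{1/2})/T\big)&\text{in case (b)}.\end{cases}$$

### 5.3 Proof of Theorem 4.1

The exceptional events have total probability at most $10\delta$. Outside them, Lemma 5.2 gives $E\le2\mathcal E$. Lemma 5.1 then gives $\mathrm{Err}_T^2\le\widetilde O(1)/(N+1)$, and Lemma 5.4 completes the proof. ∎

### 5.4 Proof Sketch of Theorems 4.2 and 4.3

Both lower bounds use a chain of hidden directions that must be learned in order. For Theorem 4.2 we cut time greedily as in Definition 3.5. In each interval, we hide one direction in the level that is slower to collect information.

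For Theorem 4.3 we mix quiet rounds with $k$ types of noisy rounds. A Vandermonde system makes the information in all small samples cancel to first order. What remains is no more than the noisy rounds would supply alone. Appendices C and D give the full proofs.

## 6 Conclusion

A noise lower bound is unnecessary for the rate of [9]. To match an algorithm that knows the noise level of every round, replicated samples and a lower bound are both necessary, and the exact requirement is $(k-1)\beta\ge4$.

The results have three limitations. The logarithmic powers in Theorem 4.1 are large, and its dependence on the problem constants is not optimized. For bilevel problems we assign one noise level to all of $\theta_w$, so finer information about its components may permit faster rates. Finally, we prove a polynomial loss below the threshold but do not determine its exponent.

## A Martingale Bounds and Basic Inequalities

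**Lemma A.1.** *Let $(\mathcal H_t)$ be a filtration, let $X_t\in[-1,1]$ be $\mathcal H_{t+1}$-measurable, and write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal H_t]$. Each of the following holds with probability at least $1-\delta$, simultaneously for all partial sums.*

1. $\sum X_t\le\sum\mathbb E_tX_t+\sum\mathbb E_tX_t^2+\log(1/\delta)$.
2. *If $X_t\ge0$, then* $\sum X_t\le2\sum\mathbb E_tX_t+\log(1/\delta)$.
3. *If $X_t\ge0$, then* $\sum\mathbb E_tX_t\le2\sum X_t+2\log(1/\delta)$.

*Proof.* Since $e^x\le1+x+x^2$ on $[-1,1]$, the process $\exp\sum(X_t-\mathbb E_tX_t-\mathbb E_tX_t^2)$ is a supermartingale. Ville's inequality gives part 1, which implies part 2. Part 3 follows in the same way from $e^{-x}\le1-x/2$ on $[0,1]$. ∎

**Lemma A.2.** *There are a constant $1\le\Lambda\le C$ and a fixed matrix $I\preceq P\preceq\Lambda I$ such that, with $D=w-w^*(x)$:*

1. *$\nabla\Phi$ and $w^*$ are $\Lambda$-Lipschitz, and $\|v^*\|\le\Lambda$;*
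2. $\|\theta_x(z)-\nabla\Phi(x)\|+\|\theta_w(z)\|\le\Lambda\|D\|$;
3. $\langle P\theta_w(z),D\rangle\ge\|D\|^2/\Lambda$;
4. $\|\theta(z')-\theta(z)\|\le\Lambda(1+\|v\|)\|z'-z\|$.

*Proof.* The maps $y^*$ and $\nabla\Phi$ are Lipschitz with constants polynomial in $L$ and $1/\mu$, and $\nabla\Phi(x)=\theta_x(x,w^*(x))$. This is [15, Lemma 4.3] for (1) and [8, Lemmas 2.1 and 2.2] for (2). For (1), the remaining claims are immediate with $P=I$.

For (2), the map $v^*$ is a product of bounded Lipschitz maps, and $\|v^*\|\le L/\mu$. With $L'=L(1+L/\mu)$,
$$\nabla^2_{yy}g\,v-\nabla_yf=\nabla^2_{yy}g\,(v-v^*)+R_1,\qquad\theta_x-\nabla\Phi=-\nabla^2_{xy}g\,(v-v^*)+R_2,$$
where $\|R_1\|,\|R_2\|\le L'\|y-y^*\|$. This gives part 2.

Take $P=\operatorname{diag}(pI,I)$ with $p=1+(L'/\mu)^2$. Then
$$\langle P\theta_w,D\rangle\ge p\mu\|y-y^*\|^2+\mu\|v-v^*\|^2-L'\|y-y^*\|\|v-v^*\|\ge\tfrac\mu2\|D\|^2,$$
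which gives part 3. Part 4 holds because the Hessian blocks are bounded and Lipschitz. ∎

## B Proofs for Section 5

### B.1 Proof of Lemma 5.1

We have $\|\nabla\Phi(0)\|^2\le2\Lambda\Delta$, and each step has length at most $1$. So it suffices to take $N\ge1$ and bound the sum over $n\le N$. Put $B=1+E+\log S_N$, and recall that $\sum_n\|m^n\|^2/S_n\le\log S_N$.

**Lower level.** Let $D_n=w^n-w^*(x^n)$. The target $w^*(x^n)$ moves by at most $\Lambda S_n^{-3/4}\|m^n\|$ in step $n$. Expanding the square, then using Lemma A.2(3) and Young's inequality, gives
$$\begin{aligned}\|D_{n+1}\|_P^2-\|D_n\|_P^2&\le-\frac{2\|D_n\|^2}{\Lambda M_n\sqrt{S_n}}+\frac{C\|D_n\|}{\sqrt{S_n}}\Big(\|e^n\|+\frac{\|m^n\|}{S_n^{1/4}}\Big)+\frac{C\|m^n\|^2}{S_n}\\&\le-\frac{\|D_n\|^2}{\Lambda M_n\sqrt{S_n}}+CM_n\Big(\|e^n\|^2+\frac{\|m^n\|^2}{S_n}\Big).\end{aligned}$$
Summing,
$$\max_{n\le N}\|D_n\|^2+\sum_{n\le N}\frac{\|D_n\|^2}{M_n\sqrt{S_n}}\le CM_NB.\tag{4}$$
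Since $M_N\le1+\Lambda+\max_n\|D_n\|$, we get $M_N^2\le CM_NB$. Thus $M_N\le CB$.

**Upper level.** By Lemma A.2(2), $\|M_nm_x^n-\nabla\Phi(x^n)\|\le\Lambda\|D_n\|+M_n\|e^n\|$. Smoothness therefore gives
$$\Phi(x^{n+1})\le\Phi(x^n)-\frac{\|\nabla\Phi(x^n)\|^2-(\Lambda\|D_n\|+M_n\|e^n\|)^2}{2M_nS_n^{3/4}}+\frac{\Lambda\|m^n\|^2}{2S_n}.$$
Summing and using (4) gives $\sum_n\|\nabla\Phi(x^n)\|^2/(M_nS_n^{3/4})\le CB^2$. Together with (4), this yields
$$W:=\sum_{n\le N}\big(\|\nabla\Phi(x^n)\|^2+\|D_n\|^2\big)\le CB^3S_N^{3/4}.$$

By Lemma A.2(2), $S_N\le1+2E+CW$. Hence $S_N\le C(1+E+\log S_N)^{12}$. Since $(\log S_N)^{12}\le C\sqrt{S_N}$, it follows that $S_N\le C(1+E)^{12}$ and $B\le C(1+E)$. Therefore $W\le C(1+E)^{12}$. ∎

### B.2 Proof of Lemma 5.2

Let $\mathcal F_t$ contain everything determined before the samples of round $t$ are drawn, including their laws. Let $\mathcal G_t$ also contain the first $k-1$ samples of level $b$. The weight $\alpha_t$ used in round $t$ is $\mathcal G_t$-measurable.

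Write $\xi^{(i)}=\xi^{(i)}_{b,t}/M$, so that $u^{(i)}=\xi^{(i)}-e_t$. The small-ball condition is invariant under this scaling. Put $q_t=\|U_t\|^2$ and $\bar q_t=\mathbb E[q_t\mid\mathcal G_t]$. In inactive rounds, set $\alpha_t=0$ and $U_t=0$.

A stratum with $\alpha_t>0$ satisfies $1/T\le r\le T$, so there are at most $J=2\log_2T+1$ such strata. Each has weight at least $T^{-2}$ just before its last update. Hence, deterministically,
$$\sum_tq_t\le Q:=J(2\ell\log T+1).\tag{5}$$

Define $\psi(e)=\sqrt{1+\|e\|^2}-1$ and $h(e)=\|\nabla\psi(e)\|^2=\|e\|^2/(1+\|e\|^2)$. Let $p_t=\nabla\psi(e_t)$.

**Step 1: the drift of one update.** We claim that
$$\mathbb E[\langle p_t,U_t\rangle\mid\mathcal G_t]\le-\tfrac12\alpha_th(e_t)+K\bar q_t,\tag{6}$$
with $K=72k^2\kappa^2$ in case (a) and $K=32+\bar\sigma^2$ in case (b).

Drop the index $t$, write $u=u^{(k)}$ and $\xi=\xi^{(k)}$, and condition on $\mathcal G_t$. The quantities $\|p\|,\|U\|,\alpha,h$ are all at most $1$, so (6) is trivial if $\bar q\ge2/K$. Assume $\bar q<2/K$.

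Let $Y=\alpha\|u\|$ and $\bar Y=(\mathbb EY^2)^{1/2}\le\alpha(\sigma+\|e\|)$. Since $\Pr(Y>1)\le\bar q$,
$$\|\mathbb EU+\alpha e\|\le\mathbb E[Y\mathbf 1\{Y>1\}]\le\bar Y\sqrt{\bar q}.$$
Consequently
$$\mathbb E\langle p,U\rangle\le-\alpha\|p\|\|e\|+\|p\|\bar Y\sqrt{\bar q},\qquad\text{and}\qquad\|p\|\|e\|\ge h.\tag{7}$$

In case (b), $\bar q\le1/16$. The term $\|p\|\bar Y\sqrt{\bar q}$ is then at most $\frac14\alpha\|p\|\|e\|+\frac14\alpha h+\bar\sigma^2\bar q$, which proves (6).

In case (a), integrating the small-ball bound at $c=0$ gives $\mathbb E\|\xi\|\ge\sigma/(\kappa(1+1/\beta))\ge\sigma/(k\kappa)$. Jensen's inequality gives $\|e\|\le\mathbb E\|u\|$, and so $\mathbb E\|\xi\|\le2\mathbb E\|u\|$. Thus
$$\bar Y\le3k\kappa\,\mathbb EY\le3k\kappa\,(1+\bar Y)\sqrt{\bar q}.$$
Since $3k\kappa\sqrt{\bar q}\le1/2$, we get $\bar Y\le6k\kappa\sqrt{\bar q}$. Now (7) proves (6).

**Step 2: a potential.** Let $\Psi(e,s)=\psi(e)+\frac s8h(e)$, where $s=s_b$. For $s\le1$ we have $\nabla_e\Psi=\gamma\nabla\psi$ with $\gamma\in[1,5/4]$, and $\nabla_e^2\Psi\preceq\frac54I$. Also $h(e+U)\le2h(e)+2\|U\|^2$, because $\sqrt h$ is $1$-Lipschitz. An active round therefore increases $\Psi$ by at most
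$$\gamma_t\langle p_t,U_t\rangle+\tfrac14\alpha_th(e_t)+q_t.$$

Apply Lemma A.1(1) to $\gamma_t\langle p_t,U_t\rangle/2$ and Lemma A.1(3) to $q_t$, with the filtration $(\mathcal G_t)$. By (5) and (6), with probability at least $1-2\delta$, all partial sums satisfy
$$\sum\gamma_t\langle p_t,U_t\rangle\le-\tfrac12\sum\alpha_th(e_t)+(2K+2)(2Q+2\ell)+2\ell.$$

At move $n$, the error $e=e_b^n$ becomes
$$e'=\frac{M_n}{M_{n+1}}e-\frac{\theta_b(z^{n+1})-\theta_b(z^n)}{M_{n+1}}.$$
By Lemma A.2(4), $\|e'\|\le\|e\|+\chi_n$ with $\chi_n=\Lambda\|m^n\|/\sqrt{S_n}$. The move resets $s\ge1$ to zero, so
$$\Psi(e',0)\le\psi(e)+\sqrt{h(e)}\,\chi_n+\tfrac12\chi_n^2\le\Psi(e,s)-\tfrac1{16}h(e)+5\chi_n^2.$$
Each update has norm at most $1$, so $\|m_x\|,\|m_w\|\le T$ and $\sum_n\chi_n^2\le\Lambda^2\log(1+2T^3)$. Initially $\Psi\le\|\theta(0)\|\le C$.

Telescoping gives a deterministic $E_0=\widetilde O(1)$ such that, at every time,
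$$\psi(e)+\tfrac14\sum_t\alpha_th(e_t)+\tfrac1{16}\sum_nh(e_b^n)\le E_0,$$
where $e$ is the current error and the sums run up to that time. Every error thus satisfies $\|e\|^2=(1+\psi(e))^2h(e)\le(1+E_0)^2h(e)$. Finally, $0\le\bar\alpha_t-\alpha_t\le t^{-2}$. The lemma follows with $\mathcal E=23(1+E_0)^3$. ∎

### B.3 Proof of Lemma 5.3

Set $\kappa=1$ in case (b), and let $\ell'=\log(J^2/\delta)$. Fix $r\in[1/T,T]$ and $a\in[T^{-2},1]$, both in $2^{\mathbb Z}$. There are at most $J^2$ such pairs. Let
$$I_j=\mathbf 1\{j\in A,\ r_j=r,\ \bar\alpha_j\le a\}.$$
This indicator is $\mathcal G_j$-measurable, and $\bar q_j\le\alpha_j^2(\sigma_j^2+\|e_j\|^2)$. We split the rounds into two classes, each determined by $\mathcal F_j$.

If $\kappa\|e_j\|\ge\sigma_j$, then
$$\mathbb E[I_jq_j\mid\mathcal G_j]\le2\kappa^2a\,\alpha_j\|e_j\|^2.$$

If $\kappa\|e_j\|<\sigma_j$, then $I_j\bar q_j\le2a^2\sigma_j^2\mathbf 1\{r_j=r\}$. The event $r_j=r$ forces $k-1$ independent noises into $B(e_j,r)$. In case (a), its conditional probability is therefore at most
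$$\min\{1,\kappa r/\sigma_j\}^{(k-1)\beta}\le\min\{1,\kappa r/\sigma_j\}^4.$$
In both cases, it follows that
$$\mathbb E[I_jq_j\mid\mathcal F_j]\le2\kappa^4a^2\varphi_r(\sigma_j).$$

Apply Lemma A.1(2) to each class with its own filtration, take a union bound, and use Lemma 5.2. Outside an event of probability $2\delta$, for all $r$, $a$ and $t$,
$$\sum_{j\le t}I_jq_j\le4\kappa^2a\mathcal E+4\kappa^4a^2V_t(r)+2\ell'.\tag{8}$$

Now fix $t\in A$ and $r=r_t$. If $r>T$, the stratum is never updated, and $1/\bar\alpha_t=r^2$. Otherwise let $a$ be the largest element of $2^{\mathbb Z}$ with
$$a\le\frac1{\kappa^2(\mathcal E+r^2+\sqrt{V_t(r)})}.$$
This is below the initial weight of the stratum. One update divides a weight by at most $\exp(1)$, and weights below $T^{-2}$ are not updated. So if $a<T^{-2}$, then $\bar\alpha_t\ge a\exp(-1)$.

If $a\ge T^{-2}$, the right side of (8) is at most $8+2\ell'$. When the weight first falls to $a$ or below, it is at least $a\exp(-1)$. From then until round $t$, it is multiplied by at least
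$$\exp(-(8+2\ell')/\ell)\ge\exp(-10)J^{-4}.$$
Thus $\bar\alpha_t\ge a\exp(-11)J^{-4}$, and we may take $\Pi=2\exp(11)J^4\kappa^2\mathcal E$. ∎

### B.4 Proof of Lemma 5.4

A level collects weight at most $2$ between moves, and $\bar\alpha_t\le\alpha_t+t^{-2}$. With Lemma 5.2, this gives
$$\sum_{t\in A}\bar\alpha_t\le4(N+1),\qquad\sum_{t\in A}\bar\alpha_t(\|e_t\|^2+t^{-2})\le3\mathcal E.\tag{9}$$
Call round $t$ *typical* if $\|\xi^{(i)}\|^2\le2k\sigma_t^2$ for all $i<k$. By Markov's inequality, this has probability at least $1/2$ given $\mathcal F_t$. In a typical round,
$$r_t^2\le16k(\sigma_t^2+\|e_t\|^2+t^{-2}).\tag{10}$$

**Case (b).** Some level is active in every round, so one level has $|A|\ge T/2$. By Lemma A.1(3), applied to both levels, this level has at least $T/8-\ell$ typical active rounds outside an event of probability $2\delta$. In each such round, Lemma 5.3 and (10) give
$$1\le\widetilde O(1)\,\bar\alpha_t\Big(1+\big(\textstyle\sum_j\varsigma_j^2\big)^{1/2}\Big).$$
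Summing and using (9) proves the claim.

**Case (a).** Put $G=3264\,k\Pi\mathcal E$. The claim is trivial if $\epsilon_T^*\ge1/(2G)$. Otherwise let $\epsilon$ be the element of $2^{\mathbb Z}$ in $(\epsilon_T^*,2\epsilon_T^*]$. Then $G\epsilon\le1$ and $\mathcal N(\epsilon)\ge\epsilon^{-2}$. We may assume $N\le\epsilon^{-2}/2$, since otherwise we are done.

At least $\epsilon^{-2}/2$ of the intervals in Definition 3.5 contain no move. In each of them, some level is active throughout. Put $\iota_t=\iota_{G\epsilon}(\sigma_t)$, which is at least $\iota_\epsilon(\sigma_{b,t})$. Then one level satisfies $\sum_{t\in A}\iota_t\ge\epsilon^{-2}/4$. Let $A'$ be the shortest initial segment of $A$ with this property, so that $\sum_{t\in A'}\iota_t\le\epsilon^{-2}$.

Checking the cases $\sigma_t\le G\epsilon$ and $\sigma_t>G\epsilon$ shows that
$$\varphi_r(\sigma_t)\le\Big(G^2\epsilon^2+\frac{r^4}{G^2\epsilon^2}\Big)\iota_t.$$
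Hence $\sqrt{V_t(r)}\le G+r^2/(G\epsilon^2)$ for $t\in A'$. Since $G\epsilon^2\le1$, Lemma 5.3 gives
$$1\le2\Pi\bar\alpha_t\Big(G+\frac{r_t^2}{G\epsilon^2}\Big).$$
Multiply by $\iota_t$, and use (10) together with $\iota_t\le1$ and $\iota_t\sigma_t^2\le G^2\epsilon^2$. For typical $t\in A'$ we obtain
$$\iota_t\le34k\Pi\bar\alpha_t\Big(G+\frac{\|e_t\|^2+t^{-2}}{G\epsilon^2}\Big).$$

Apply Lemma A.1(3) to $\iota_t\mathbf 1\{t\in A\text{ is typical}\}$, with a union bound over both levels and the at most $J$ possible values of $\epsilon$. Outside an event of probability $2\delta$, the sum of $\iota_t$ over typical $t\in A'$ is at least $\epsilon^{-2}/16-\ell'$. By (9),
$$\frac1{16\epsilon^2}-\ell'\le136k\Pi G(N+1)+\frac{102k\Pi\mathcal E}{G\epsilon^2}=136k\Pi G(N+1)+\frac1{32\epsilon^2}.$$
Therefore $\epsilon^{-2}\le\widetilde O(1)(N+1)$. ∎

## C The Hard Instance and Proof of Theorem 4.2

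Auxiliary symbols in Appendices C and D are independent of those in Appendix B.

### C.1 Technical Lemmas

The following chain is a variant of the one in [18]. Fix a smooth nondecreasing function $\Gamma$ that equals $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$. For unit vectors $u_1,\dots,u_n\in\mathbb R^d$ and *links* $X_1,\dots,X_n\in\mathbb R^d$, put
$$\rho_i=\frac{X_i}{\sqrt{1+\|X_i\|^2}},\qquad c_i=\langle u_i,\rho_i\rangle,\qquad H(X)=\sum_{i=1}^n\Big[\sqrt{1+\|X_i\|^2}-\Gamma(c_{i-1})(1+c_i)\Big].$$
We set $c_0=1$ and $c_{n+1}=-1$. With $J_i=\sqrt{1-\|\rho_i\|^2}\,(I-\rho_i\rho_i^\top)$,
$$\nabla_iH=\rho_i-\big[\Gamma(c_{i-1})+\Gamma'(c_i)(1+c_{i+1})\big]J_iu_i.\tag{11}$$

**Lemma C.1.** *There is a universal $L_0\ge1$ such that the following hold.*

1. *$H$ is $L_0$-smooth, $\|\nabla H\|\le L_0\sqrt n$, and $H(0)-\inf H\le2n$.*
2. *If $c_n<1/4$, then $\|\nabla H\|\ge1/16$.*
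3. *If $c_j\le1/8$ for all $j\ge i$, then $\nabla H=h_i-B_iu_i$, where $h_i$ and $B_i$ depend only on $X$ and $u_1,\dots,u_{i-1}$. The vector $B_iu$ equals $\Gamma(c_{i-1})J_iu$ in link $i$, equals $\Gamma'(c_{i-1})\langle u,\rho_i\rangle J_{i-1}u_{i-1}$ in link $i-1$ if $i>1$, and vanishes elsewhere. Moreover $\|B_i\|\le L_0$.*

*Proof.* Each summand of $H$ involves at most two adjacent links, and its first two derivatives are bounded independently of $d$. Also $H(0)\le n$ and $H\ge-n$. This gives part 1. Part 3 is read off from (11).

For part 2, take the first $i$ with $c_i<1/4$. The bracket in (11) is then at least $1$. So $\nabla_iH=\rho_i-\tau(I-\rho_i\rho_i^\top)u_i$ for some $\tau\ge\sqrt{1-\|\rho_i\|^2}$. If $\tau\le1/3$, then $\|\nabla_iH\|\ge\sqrt8/3-1/3>1/2$. If $\tau>1/3$, then
$$\langle\nabla_iH,u_i\rangle\le c_i-(1-c_i^2)/3\le-1/16.\qquad∎$$

**Lemma C.2.** *There is a universal $C_0$ with the following property. Let $u$ be uniform on the unit sphere of $\mathbb R^d$, and let $Y$ have conditional law $Q_u$. Suppose that some fixed law $Q$ satisfies*
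$$\int(dQ_u/dQ)^2\,dQ\le e^{d/2000}\qquad\text{for all }u.\tag{12}$$
*A procedure sees $Y$ and independent randomness, and outputs at most $T+1$ vectors in the unit ball. Assume that either*

- *(A) $d\ge C_0\log(2T)$; or*
- *(B) $d\ge C_0T$, and the procedure is also told the inner product of each output with $u$ before choosing the next.*

*Then the probability that some output has inner product above $1/8$ with $u$ is at most $1/(8(T+1))$.*

*Proof.* Let $p_0$ be the probability of this event when $Y\sim Q$ is independent of $u$. By the Cauchy–Schwarz inequality, its true probability is at most $(e^{d/2000}p_0)^{1/2}$.

In case (A), the spherical cap bound gives $p_0\le(T+1)e^{-d/128}$.

In case (B), orthonormalize the outputs as they are produced, adding an arbitrary new direction whenever an output lies in the previous span. Given the earlier inner products, the remaining component of $u$ is uniform on a sphere. So the projection of $u$ on the resulting $T+1$ directions has the same norm distribution as its projection on $T+1$ fixed directions. This norm has mean at most $\sqrt{(T+1)/d}\le1/16$. Concentration on the sphere gives $p_0\le e^{-(d-1)/512}$.

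For large $C_0$, both cases give $p_0\le e^{-d/1000}$. The true probability is then at most $e^{-d/4000}\le1/(8(T+1))$. ∎

Let $H_\lambda(X)=\lambda^2H(X/\lambda)$, where $n\lambda^2\le1$. From now on $\rho_i,c_i,J_i,h_i,B_i$ are evaluated at $X/\lambda$. Draw the $u_i$ independently and uniformly. Partition $[T]$ into consecutive nonempty intervals $I_1,\dots,I_{n-1}$, and regard the output as a query in $I_n=\{T+1\}$.

Given a noisy oracle for $\nabla H_\lambda$, its *truncation* replaces $\nabla H$ by $h_i-B_iu_i$ in the rounds of $I_i$ and keeps the noise unchanged.

**Lemma C.3.** *Run an algorithm against the truncated oracle. Suppose that, for each $i$, the vectors $\rho_i$ of its queries through the last round of $I_i$ can be generated as in Lemma C.2 with $u=u_i$. Then, against the true oracle, the output satisfies $\|\nabla H_\lambda\|\ge\lambda/16$ with probability at least $7/8$.*

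*Proof.* Take a union bound over the $n\le T+1$ links. With probability at least $7/8$, for every $i$, every query in $I_i$ of the truncated run has $c_j\le1/8$ for all $j\ge i$. Couple the two runs by using the same randomness. On this event they coincide, by Lemma C.1(3) and induction on the round. The output has $c_n\le1/8$, so Lemma C.1(2) applies. ∎

### C.2 Proof of Theorem 4.2

**Part (a).** If $\epsilon_T^*\ge1/2$, output the origin. Otherwise take $\epsilon=2\epsilon_T^*$ and $N=\lceil\epsilon^{-2}\rceil$ intervals as in Definition 3.5. Hold the query fixed in each interval $I$. At each level, average one sample per round with weights proportional to $\iota_t=\iota_\epsilon(\sigma_{b,t})$. The mean squared error is at most
$$\frac{\sum_{t\in I}\iota_t^2\sigma_{b,t}^2}{(\sum_{t\in I}\iota_t)^2}\le\epsilon^2.$$
Use these averages, divided by $M_n$, in Lemma 5.1. Then $\mathbb EE\le2N\epsilon^2\le4$. Output a uniformly chosen visited point, and apply Markov's inequality to $E$ and to this choice.

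**Part (b).** Put $\epsilon=\epsilon_T^*/2$, so that $\mathcal N(\epsilon)<\epsilon^{-2}$. Partition $[T]$ greedily, closing an interval as soon as both sums in Definition 3.5 reach $1$. The last interval may be incomplete. This gives $I_1,\dots,I_{n-1}$ with $n\le2\epsilon^{-2}$.

Let $I_i^\circ$ be $I_i$ without its last round. For each $i<n$, some level $b_i$ has sum below $1$ on $I_i^\circ$. Hence
$$\sigma_{b_i,t}>\epsilon\ \text{ for }t\in I_i^\circ,\qquad\sum_{t\in I_i^\circ}\sigma_{b_i,t}^{-2}<\epsilon^{-2}.\tag{13}$$
Set $b_n=x$ and $\lambda=c_*\epsilon/\sqrt k$, for a small universal constant $c_*$.

*The objectives.* Let $X^b$ consist of the links with $b_i=b$ and one dummy coordinate on which $H$ does not depend. Take $y=X^w$ and $x=(X^x,X')$, where $X'$ has the dimension of $y$.

For (2), let $f=H_\lambda(X^x,y)$ and $g=\frac12\|y-X'\|^2$. Then $\Phi=H_\lambda$ and $y^*(0)=0$.

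For (1), let $f=H_\lambda(X^x,y)-L_0\|y-X'\|^2$, which is $L_0$-strongly concave in $y$. The optimality condition for $y^*$ gives
$$\nabla\Phi(x)=\nabla H_\lambda(X^x,y^*),\qquad\|y^*-X'\|\le\|\nabla\Phi(x)\|/(2L_0).$$
Hence $\|\nabla\Phi(x)\|\ge\frac23\|\nabla H_\lambda(x)\|$. Since $H_\lambda$ is $L_0$-Lipschitz, we also have $H_\lambda\le\Phi\le H_\lambda+L_0/4$ and $\|y^*(0)\|\le1/2$.

Both problems therefore have universal constants. In both, $\theta_b$ consists of $\pm\nabla_{X^b}H_\lambda(X^x,y)$ and terms known to the algorithm. It suffices to specify the noise added to these gradients.

*The noise.* Every sample at level $b$ in round $t$ receives an independent random sign times $\sigma_{b,t}/2$ in its dummy coordinate. If $t\in I_i^\circ$ and $b=b_i$, it also receives $-\lambda\Gamma(c_{i-1})J_i(\hat u-u_i)$ in link $i$, where
$$\hat u=K_t\frac{\tau_tu_i+Z}{\|\tau_tu_i+Z\|},\qquad K_t=\frac{\sigma_{b,t}}{4\lambda},\qquad Z\sim N(0,I_d/d).$$
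The vector $Z$ is drawn afresh for each sample, and $d=\lceil C_0T\rceil$.

To choose $\tau_t$, note that by symmetry $\mathbb E\frac{\tau u+Z}{\|\tau u+Z\|}=\phi(\tau)u$, with $\phi(0)=0$. Let $Z^\perp$ be the part of $Z$ orthogonal to $u$. For large $d$, the event that $\|Z^\perp\|\ge1/2$ and $\|Z\|\le2$ has probability at least $1/2$. Hence
$$\phi'(\tau)=\mathbb E\frac{\|Z^\perp\|^2}{\|\tau u+Z\|^3}\ge\frac1{216}\qquad\text{for }0\le\tau\le1.$$
By (13), $K_t\ge1/(4c_*)\ge216$. So some $\tau_t\le216/K_t$ gives $\mathbb E\hat u=u_i$. The noise is then unbiased. Since $\lambda(K_t+1)\le\sigma_{b,t}/2$, its norm lies in $[\sigma_{b,t}/2,\sigma_{b,t}]$.

*The information.* Truncated responses before $I_i$ do not depend on $u_i$. During $I_i^\circ$, they depend on $u_i$ only through the scalars $c_i$ and the Gaussian vectors $\tau_tu_i+Z$. Let $Y$ collect these vectors, and let $Q$ be their centered law. By (13), the integral in (12) equals
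$$\exp\Big(dk\sum_{t\in I_i^\circ}\tau_t^2\Big)\le\exp(864^2c_*^2d)\le e^{d/2000}$$
for small $c_*$. The last query of $I_i$ is chosen before the response to it arrives. So Lemma C.3 applies with case (B), and $\|\nabla\Phi(\hat x)\|\ge\lambda/24$ with probability at least $7/8$. Averaging over the $u_i$ gives a fixed instance. ∎

## D Proof of Theorem 4.3

Here $C$ denotes constants that depend only on $k$ and $\beta$, and $T$ is sufficiently large.

### D.1 Reduction to One Round

Let $\Phi=H_\lambda$, with a noiseless scalar lower level. For (1) take $f=H_\lambda(x)-y^2/2$. For (2) take $f=H_\lambda(x)$ and $g=y^2/2$. Append dummy coordinates to $x$. Put
$$\lambda=c_*T^{-1/4},\qquad d=\lceil C_0\log(2T)\rceil,$$
and cut $[T]$ into intervals of length $\lceil\sqrt T\rceil$, the last possibly shorter. Then $n\lambda^2\le1$ for small $c_*$.

A *type* is a law for a pair $(\varrho,\nu)$, with radius $\varrho\in[\lambda,1]$, such that
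$$\mathbb E\nu=1\qquad\text{and}\qquad d\lambda|\nu|\le\varrho.\tag{14}$$
Each round receives an independent random type, which is hidden from the algorithm. In a round of $I_i$, each sample independently draws $(\varrho,\nu)$ from that type. It then draws a unit vector $\zeta\in\mathbb R^d$ with density
$$1+\frac{\lambda\nu}{\varrho}\,d\langle u_i,\zeta\rangle$$
relative to the uniform law. The vector $Y=\varrho\zeta$ has mean $\lambda u_i$ under every type.

The noise of the sample is $-B_i(Y-\lambda u_i)$ in the links and $\varrho W$ in the dummy coordinates. Here $W$ is an independent symmetric vector with $\|W\|\le1$, specified below. Let $C_1=2L_0+1$, and let $\sigma_{x,t}$ be $C_1$ times the largest radius of the type of round $t$. The noise norm is at most $\sigma_{x,t}\le C_1$. For each fixed sequence of types, Assumption 3.3 holds.

The truncated response is $(\lambda h_i-B_iY,\ \|Y\|W)$, which depends on $u_i$ only through $Y$. Let $Q_u$ be the joint law of the $k$ vectors $Y$ in one round, averaged over the type. Let $Q$ be the law with the same radii and independent uniform directions. We will construct types for which
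$$\chi^2(Q_u\,\|\,Q)\le Cd\lambda^2.\tag{15}$$

Over one interval, the integral in (12) is then at most $\exp(2Cc_*^2d)$. For small $c_*$, Lemma C.3 applies with case (A). It gives $\|\nabla\Phi(\hat x)\|\ge\lambda/16$ with probability at least $7/8$.

We will also show that $\mathrm{SB}(\beta,\kappa)$ always holds, and that $\epsilon_T^*\le T^{-1/4-\eta}$ with probability $1-o(1)$ over the types. Averaging then gives fixed directions and a fixed sequence of types as required.

### D.2 The Case $k\ge2$

The small-ball condition strengthens with $\beta$, so we may assume $\beta>0$. Put
$$R=T^{1/(10(1+k\beta))},\qquad\omega=R^{-\beta},\qquad\phi=\omega^{(k-1)/2},\qquad\omega_j=j\omega\quad(1\le j\le k).$$
Let $\nu_1,\dots,\nu_k$ solve the Vandermonde system
$$\sum_{j=1}^k\omega_j^m\nu_j=-\phi\,\mathbf 1\{m=k\},\qquad m=1,\dots,k.\tag{16}$$
Dividing equation $m$ by $\omega^m$ shows that $|\nu_j|\le C\omega^{-k}$. Define the types as follows.

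- Type $0$ has $(\varrho,\nu)=(1/R,1)$.
- Type $j\ge1$ has $(\varrho,\nu)=(1/R,\nu_j)$ with probability $\omega_j/(1+\omega_j)$. Otherwise it has $(\varrho,\nu)=(1,\,1+\omega_j-\omega_j\nu_j)$.

Type $0$ is drawn with probability $\phi/Z$, and type $j$ with probability $(1+\omega_j)^k/Z$. The normalizing constant satisfies $1\le Z\le C$. Every type has $\mathbb E\nu=1$ and
$$|\nu|/\varrho\le A:=CR\omega^{-k}=CT^{1/10}.$$
So (14) holds for large $T$.

**Proof of (15).** Call a sample small if its radius is $1/R$, and large otherwise. Fix which $m$ of the $k$ samples are small. Under both $Q_u$ and $Q$, this pattern has probability $Z_m/Z$, where
$$Z_m=\sum_j\omega_j^m+\phi\,\mathbf 1\{m=k\}\ge\omega^m.$$
Let $s_l=d\langle u,\zeta_l\rangle$ for $l\le k$. Given the pattern, the likelihood ratio is a convex combination of products $\prod_l(1+\lambda b_ls_l)$ with $|b_l|\le A$. Type $j\ge1$ has weight $\omega_j^m/Z_m$ in this combination.

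Under $Q$, the $s_l$ are independent with mean zero and variance $d$. The monomials in the expansion are therefore orthogonal, and we bound their contributions to $\chi^2$ separately.

- Monomials of degree at least two contribute at most $2^k(d\lambda^2A^2)^2$. This is $o(d\lambda^2)$, since $d\lambda^2A^4=O(T^{-1/10}\log T)$.
- For a small sample, (16) shows that the linear coefficient is
$$\frac{\lambda R}{Z_m}\Big(\sum_j\omega_j^m\nu_j+\phi\,\mathbf 1\{m=k\}\Big)=0.$$
- For a large sample we have $m\le k-1$. Equation $m+1$ of (16) shows that the linear coefficient is
$$\frac{\lambda}{Z_m}\Big(\sum_j\omega_j^m(1+\omega_j)+\phi\,\mathbf 1\{m=k-1\}\Big)\le\lambda\Big(1+k+\frac{\phi\,\mathbf 1\{m=k-1\}}{Z_m}\Big).$$

Summing over the patterns gives
$$\chi^2(Q_u\|Q)\le Cd\lambda^2\big(1+\phi^2/\omega^{k-1}\big)=2Cd\lambda^2,$$
which is (15).

**The small-ball condition.** Let $W$ be uniform in the unit ball of $\mathbb R^{\lceil\beta\rceil}$. Given $\varrho$, the noise lies in any fixed ball of radius $r$ with probability at most $(r/\varrho)^\beta$. For type $0$, this equals $(C_1r/\sigma_{x,t})^\beta$. For type $j\ge1$, the probability is at most
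$$\omega_j(Rr)^\beta+r^\beta\le(k+1)(C_1r/\sigma_{x,t})^\beta.$$
So $\mathrm{SB}(\beta,\kappa)$ holds with $\kappa=C_1(k+1)^{1/\beta}$.

**The benchmark.** We have $\phi\ge R^{-2}\ge T^{-1/5}$. With probability $1-o(1)$, at least $\phi T/(2Z)$ rounds have type $0$, and their noise level is $C_1/R$. By (3),
$$\epsilon_T^*\le C\big((\phi T)^{-1/2}+R^{-1/2}(\phi T)^{-1/4}\big)\le C\big(T^{-2/5}+T^{-1/4}R^{-(4-(k-1)\beta)/8}\big).$$
Since $(k-1)\beta<4$, this is at most $T^{-1/4-\eta}$ for some $\eta>0$ and all large $T$.

### D.3 The Case $k=1$

It suffices to treat $\beta=\infty$. Let $K=\lfloor\frac15\log_2T\rfloor$. Draw type $0$ with probability $p_0=1/2$, and each type $j=1,\dots,K$ with probability $p_j=1/(2K)$. Put $F_j=\sum_{i\ge j}p_i$.

- For $j<K$, type $j$ takes the values $(2^{-j},\,2F_j/p_j)$ and $(2^{-j-1},\,-2F_{j+1}/p_j)$ with equal probability.
- Type $K$ always takes the value $(2^{-K},1)$.

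Each type has $\mathbb E\nu=1$ and $|\nu|\le4K$, so (14) holds for large $T$.

Averaged over the types,
$$\mathbb E[\nu\,\mathbf 1\{\varrho=2^{-j}\}]=F_j-F_j=0\qquad\text{for }1\le j\le K.$$
The direction is therefore exactly uniform at every radius below $1$. Radius $1$ has probability $1/4$ and $\nu=4$. Hence $\chi^2(Q_u\|Q)=4d\lambda^2$, which is (15).

Let $W$ be a random sign. The noise norm is then at least $\varrho\ge\sigma_{x,t}/(2C_1)$, so $\mathrm{SB}(\infty,4C_1)$ holds.

Finally, with probability $1-o(1)$, at least $T/(4K)$ rounds have type $K$, and their noise level is at most $2C_1T^{-1/5}$. By (3),
$$\epsilon_T^*\le C\big(K^{1/2}T^{-1/2}+K^{1/4}T^{-7/20}\big)\le T^{-1/3}$$
for large $T$. This completes the proof. ∎
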